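\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof of the transition formula for a linear birth and death process with immigration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give a short proof of the closed formula of Bouzalmat, de Saporta and Manou-Abi for the transition probabilities of a linear birth and death process with immigration. The usual derivations solve a partial differential equation or a Riccati equation, and need a further integration to account for immigration. We only solve the linear system $x'=\mu(y-x)$, $y'=\lambda(y-x)$. The generating function is the monomial $x^iy^{-i-\nu/\lambda}$, and the formula is its binomial expansion. One argument covers the subcritical, critical and supercritical regimes. We then recover the expression of the three rates in terms of three transition probabilities.
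\end{abstract}

\section{Introduction}

The linear birth and death process with immigration (LBDI) is a basic model for a disease that is caught both from infected people and from the environment. Bouzalmat, de Saporta and Manou-Abi \cite{BSM} apply it to typhoid fever in Mayotte. Their estimators rest on a closed formula for the transition probabilities \cite[Theorem 1]{BSM}, which they invert to express the birth, death and immigration rates $\lambda,\mu,\nu$ through three of these probabilities \cite[Theorem 2]{BSM}. A Baum--Welch algorithm, which we do not revisit, then estimates these three probabilities from the data.

The law of the process has been computed in several ways. A first approach, going back to Kendall \cite{Ken48,Ken49}, turns the forward Kolmogorov equation into a partial differential equation for the generating function and solves it by characteristics, see also \cite{Bai,Kob}. This is the route of \cite{BSM}. There, the cases $\lambda\neq\mu$ and $\lambda=\mu$ are integrated separately, the known law of the process without immigration is convolved with a negative binomial law, and the resulting double sum is reduced by a Vandermonde identity. A second approach is spectral or algebraic. In \cite{KM58}, the semi-group is expanded in Meixner or Laguerre polynomials according to the regime. In \cite{Ohk}, it is factorized by the Wei--Norman method, which leads to four coupled differential equations, one of them of Riccati type.

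A third approach, the shortest we know of and the closest to ours, writes the generating function as $K(t)\phi(t)^i$, using either the branching structure or an ansatz. One solves a Riccati equation and then integrates its solution:
\begin{equation}\label{eq:riccati}
\phi'=(\mu-\lambda\phi)(1-\phi),\qquad K(t)=\exp\Big(\nu\int_0^t(\phi(v)-1)\,dv\Big).
\end{equation}
See \cite[Section 2]{DHK} for the first equation, \cite{Sev} for the second, and \cite{Cha} for a recent use of this decomposition. The product form itself must be justified, either by constructing the process from independent families with Poisson arrivals or by a uniqueness argument.

This note replaces both computations in (\ref{eq:riccati}) by the integration of one exponential. We use no nonlinear or partial differential equation, no branching decomposition, no summation identity and no distinction of cases. Immigration only shifts an exponent. The proof is half a page long, including the justification of the infinite sums.

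The generating function is classical, and so are the ideas behind our argument. Writing the solution of a Riccati equation as a ratio $x/y$ of solutions of a linear system is standard \cite{Rei}. Monomials $x^jy^{-j-r}$ appear in the generating function of the Meixner polynomials \cite[Section 9.10]{KLS}. Pairing a forward solution with a backward one is the usual duality argument \cite[Section 4.4]{EK}. Our contribution is the proof obtained by applying the generator directly to these monomials, so that (\ref{eq:riccati}) never appears. We have not seen it in the literature.

Section \ref{sec:model} describes the model and the idea of the proof. The two theorems are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:ccl} concludes.

\section{Model and strategy}
\label{sec:model}

We first fix the notation, and then explain where our test functions come from.

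\subsection{Linear birth and death process with immigration}

Let $\lambda>0$, $\mu\geq0$, $\nu\geq0$ and $r=\nu/\lambda$. The LBDI process $(X_t)_{t\geq0}$ is the Markov jump process on $\mathbb{N}=\{0,1,\dots\}$ that moves from $j$ to $j+1$ at rate $\lambda j+\nu=\lambda(j+r)$ and from $j$ to $j-1$ at rate $\mu j$. Its generator is the tridiagonal matrix $Q$ that acts on sequences by
\begin{equation}\label{eq:Q}
(Qf)_j=\mu j\,(f_{j-1}-f_j)+\lambda(j+r)(f_{j+1}-f_j),
\end{equation}
the first term being absent for $j=0$. The transition probabilities $p_{i,j}(t)=\mathbb{P}(X_t=j\mid X_0=i)$ satisfy the forward Kolmogorov equation \cite[Section 2.8]{Nor}
\begin{equation}\label{eq:forward}
p_{i,j}'(t)=\sum_k p_{i,k}(t)\,Q(k,j)\quad(t\geq0),\qquad p_{i,j}(0)=\delta_{i=j}.
\end{equation}
This is also the starting point of \cite{BSM}. We use nothing about the process besides (\ref{eq:forward}) and $0\leq p_{i,j}\leq1$. Set
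\begin{equation}\label{eq:q}
\tau(t)=\int_0^te^{(\lambda-\mu)v}\,dv,\qquad q(t)=\frac1{1+\lambda\tau(t)}\in(0,1].
\end{equation}
For $\lambda\neq\mu$, this gives $q(t)=\frac{\mu-\lambda}{\mu-\lambda e^{(\lambda-\mu)t}}$, as in \cite{BSM}. We write $\binom{z}{n}=z(z-1)\cdots(z-n+1)/n!$ for real $z$, and $0^0=1$.

\subsection{Proof strategy}

Consider the Ehrenfest model \cite{KM65} of $N$ independent switches, each turning on at rate $\alpha$ and off at rate $\mu$. When $j$ switches are on, their number increases at rate $\alpha(N-j)$ and decreases at rate $\mu j$. By independence, its generating function, starting from $j$, is $x^jy^{N-j}$. Here $x$ and $y$ are the generating functions of one switch started on and off, and they satisfy $x'=\mu(y-x)$ and $y'=\alpha(x-y)$.

The formal substitution $N=-r$, $\alpha=-\lambda$ gives the LBDI rates. It is the familiar passage from Krawtchouk to Meixner polynomials, and it suggests trying $x^jy^{-j-r}$. This analogy is only a motivation and is not used in the proof.

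\section{Transition probabilities and parameters}
\label{sec:results}

The main result is \cite[Theorem 1]{BSM}. We do not need the standing assumptions $\lambda<\mu$ and $\nu>0$ of that paper.

\begin{theorem}\label{th:main}
For all $t\geq0$ and $i,j\in\mathbb{N}$, with $q=q(t)$, one has
\begin{equation}\label{eq:main}
p_{i,j}(t)=q^r\sum_{l=0}^{\min(i,j)}\binom il\binom{r+i+j-l-1}{j-l}\Big(\frac\mu\lambda\Big)^{i-l}(1-q)^{i+j-2l}\Big(1-\Big(\frac\mu\lambda+1\Big)(1-q)\Big)^l.
\end{equation}
\end{theorem}

We prove it in Section \ref{sec:proof1}. Now fix a time lapse $\Delta t>0$ and write $p_{i,j}=p_{i,j}(\Delta t)$. The next statement is \cite[Theorem 2]{BSM}, with the branch of the Lambert function specified. It is deduced from Theorem \ref{th:main} in Section \ref{sec:proof2}.

\begin{theorem}\label{th:inv}
Assume that $\nu>0$, and let $W$ be the inverse of $w\mapsto we^w$ on $[-1,\infty)$. Set
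\[
\kappa=\frac{p_{0,0}\ln p_{0,0}}{p_{0,1}},\qquad u=1-\frac{p_{1,0}}{p_{0,0}}.
\]
Then $q=q(\Delta t)$ equals $W(\kappa e^\kappa)/\kappa$, and
\[
\lambda=c\,(1-q),\qquad \mu=c\,(1-u),\qquad \nu=\frac{\ln p_{0,0}}{\ln q}\,c\,(1-q),
\qquad\text{where } c=\frac{\ln(u/q)}{\Delta t\,(u-q)}.
\]
One has $u=q$ exactly when $\lambda=\mu$, and $c$ is then read as its limit $1/(q\Delta t)$.
\end{theorem}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:main}}
\label{sec:proof1}

\begin{proof}
\textit{Step 1. A linear system.}
Fix $s\in(0,1)$ and let $(x,y)$ solve
\[
x'=\mu(y-x),\qquad y'=\lambda(y-x),\qquad x(0)=s,\quad y(0)=1.
\]
Subtracting the equations gives $y-x=(1-s)e^{(\lambda-\mu)t}$, hence
\begin{equation}\label{eq:xy}
x=s+\mu(1-s)\tau,\qquad y=1+\lambda(1-s)\tau.
\end{equation}
In particular $0<x<y$ and $y\geq1$. Set $f_j=x^jy^{-j-r}$. Then $f_j(0)=s^j$, and by (\ref{eq:Q})
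\begin{equation}\label{eq:backward}
f_j'=\Big(j\frac{x'}x-(j+r)\frac{y'}y\Big)f_j
=\mu j\Big(\frac yx-1\Big)f_j+\lambda(j+r)\Big(\frac xy-1\Big)f_j=(Qf)_j.
\end{equation}

\noindent\textit{Step 2. A conserved quantity.}
Fix $i$ and $t$, and set $H(v)=\sum_jp_{i,j}(v)f_j(t-v)$ for $v\in[0,t]$. By (\ref{eq:forward}) and (\ref{eq:backward}),
\[
H'(v)=\sum_{j,k}p_{i,k}(v)\,Q(k,j)\,f_j(t-v)-\sum_{j,k}p_{i,j}(v)\,Q(j,k)\,f_k(t-v)=0.
\]
Termwise differentiation and rearrangement are allowed. Indeed, $0<f_j\leq\theta^j$ on $[0,t]$ with $\theta=\max_{[0,t]}x/y<1$, and $Q$ is tridiagonal with linearly growing entries, so all three series converge absolutely and uniformly in $v$. Thus $H(t)=H(0)$, that is,
\begin{equation}\label{eq:pgf}
\sum_jp_{i,j}(t)\,s^j=x(t)^i\,y(t)^{-i-r}.
\end{equation}

\noindent\textit{Step 3. Binomial expansion.}
At time $t$, set $b=\lambda\tau q=1-q$ and $a=\mu\tau q=\frac\mu\lambda(1-q)$. By (\ref{eq:xy}), one has $qx=a+(1-a-b)s$ and $qy=1-bs$. Since $0\leq b<1$, the right-hand side of (\ref{eq:pgf}) equals
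\[
q^r(qx)^i(qy)^{-i-r}
=q^r\sum_{l=0}^i\binom il a^{i-l}(1-a-b)^ls^l\;\sum_{n\geq0}\binom{r+i+n-1}{n}b^ns^n .
\]
This holds for every $s\in(0,1)$, so we may identify the coefficients of $s^j$. Taking $n=j-l$ gives (\ref{eq:main}).
\end{proof}

No uniqueness or non-explosion theorem was used, and both follow from the proof. It applies to any solution of (\ref{eq:forward}) with values in $[0,1]$, and letting $s\uparrow1$ in (\ref{eq:pgf}) gives $\sum_jp_{i,j}(t)=1$.

\subsection{Proof of Theorem \ref{th:inv}}
\label{sec:proof2}

\begin{proof}
Write $\tau=\tau(\Delta t)>0$, so that $0<q<1$. Theorem \ref{th:main} gives
\[
p_{0,0}=q^r,\qquad p_{0,1}=r(1-q)\,p_{0,0},\qquad p_{1,0}=\mu\tau q\,p_{0,0}.
\]
The first two identities yield $\kappa=\ln q/(1-q)$, hence $\kappa q\,e^{\kappa q}=\kappa e^\kappa$. The inequality $\ln(1/q)<1/q-1$ means that $\kappa q>-1$. Therefore $\kappa q=W(\kappa e^\kappa)$.

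The third identity reads $1-u=\mu\tau q$, while $1-q=\lambda\tau q$ by (\ref{eq:q}). It follows that
\[
u-q=(\lambda-\mu)\tau q,\qquad \frac uq=1+(\lambda-\mu)\tau=e^{(\lambda-\mu)\Delta t}.
\]
Hence $c=1/(\tau q)$. This also holds when $\lambda=\mu$, because then $\tau=\Delta t$. We obtain $c(1-q)=\lambda$ and $c(1-u)=\mu$. Finally, $\nu=r\lambda$ with $r=\ln p_{0,0}/\ln q$.
\end{proof}

\section{Conclusion}
\label{sec:ccl}

We have derived the transition formula of the LBDI process, and its inversion, from the forward equation and elementary calculus. The simplification comes from (\ref{eq:backward}): on the monomials $x^jy^{-j-r}$, the generator acts as a linear vector field in the plane that does not depend on $r$. The two functions that the classical proof computes one after the other in (\ref{eq:riccati}) are simply $\phi=x/y$ and $K=y^{-r}$.

\end{document}
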